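# On the L-minimax estimator of location in Kolmogorov neighbourhoods

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* L-estimation, Kolmogorov neighbourhood, least favourable prior, minimax variance, trimmed mean.

*AMS subject classifications:* Primary 62F35, 62G30; secondary 62C20.

## ABSTRACT

We study L-estimates of location with bounded weight functions, for symmetric errors within Kolmogorov distance $\epsilon$ of the normal law. For every $\epsilon\in(0,\frac12)$ we prove that exactly one weight function minimizes the maximum asymptotic variance. It yields neither a trimmed mean nor the estimate which is efficient at the least informative distribution. For $\epsilon\ge\frac14$ we determine it, through a first-order differential equation, together with a least favourable prior. As $\epsilon\to0$ and as $\epsilon\to\frac12$ we find the exact leading term of the excess over the information bound for the minimax estimate, the efficient estimate and the best trimmed mean. Near both endpoints the efficient estimate beats every trimmed mean, which disproves a conjecture of Wiens, Wu and Zhou (1998).

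## RÉSUMÉ

Nous étudions les L-estimateurs de position à poids bornés, pour des erreurs symétriques à distance de Kolmogorov au plus $\epsilon$ de la loi normale. Pour tout $\epsilon\in(0,\frac12)$, une seule fonction de poids minimise la variance asymptotique maximale. Elle ne donne ni une moyenne tronquée, ni l'estimateur efficace sous la loi la moins informative. Nous la déterminons pour $\epsilon\ge\frac14$. Des développements aux deux extrémités de l'intervalle réfutent une conjecture de Wiens, Wu et Zhou (1998).

## 1. INTRODUCTION AND SUMMARY

Suppose that a sample with order statistics $X_{i:n}$ is drawn from $F(x-\theta)$, and that $F$ is known only to lie in
$$\mathcal K_\epsilon(\Phi)=\{F\text{ symmetric}:\ \sup_x|F(x)-\Phi(x)|\le\epsilon\},\qquad 0<\epsilon<\tfrac12 .$$
We fold the unit interval at its midpoint and write an L-estimate of $\theta$ as
$$T_n=n^{-1}\sum_{i=1}^n m\Big(\Big|\frac{2i}{n+1}-1\Big|\Big)X_{i:n}.$$
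The *weight function* $m$ is a bounded Borel function on $[0,1)$, of arbitrary sign, with $\int_0^1m=1$. The point $t=0$ corresponds to the median. The $\alpha$-trimmed mean has weights $m^\beta=\beta^{-1}1_{[0,\beta]}$, where $\beta=1-2\alpha$.

Let $Q$ be the right-continuous version of $F^{-1}((1+t)/2)$ on $[0,1)$, with $Q=0$ on the negative axis. Under standard conditions (Serfling 1980), the asymptotic variance of $\sqrt n(T_n-\theta)$ is
$$V(m,Q)=\|h[m,Q]\|^2,\qquad h[m,Q](t)=\int_{[0,t]}m\,dQ, \tag{1.1}$$
with the norm of $L^2(0,1)$. Our results concern this functional. Put $\delta=2\epsilon$ and $q(t)=\Phi^{-1}((1+t)/2)$. Then $F\in\mathcal K_\epsilon(\Phi)$ if and only if
$$L(t):=q((t-\delta)^+)\le Q(t)\le q(t+\delta)=:U(t),$$
where $U=\infty$ on $[1-\delta,1)$. We call such a quantile function *admissible*, and *regular* if in addition it is locally absolutely continuous with $Q(0)=0$. Define
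$$\bar V(m)=\sup_{Q\text{ regular}}V(m,Q),\qquad V_*=\inf_{\int m=1}\bar V(m).$$
The restriction to regular $Q$ avoids the ambiguity in (1.1) when $m$ and $Q$ jump together. By Lemma 2.1, the supremum is unchanged if we add all admissible $Q$ for which $m$ is $dQ$-almost everywhere continuous. A weight function attaining $V_*$ is *L-minimax*.

Let $F_0$ minimize Fisher information in $\mathcal K_\epsilon(\Phi)$, let $I_0$ be its information, and let $m_0$ be the weight function efficient at $F_0$. Write $V_T=\min_\beta\bar V(m^\beta)$. We prove the following.

(1) For every $\epsilon\in(0,\frac12)$ there is a unique L-minimax weight function $m_*$, and $V_*<\min\{\bar V(m_0),V_T\}$.

(2) For $\epsilon\ge\frac14$, $m_*$ is given by Theorem 3.2. It increases strictly from the median up to a trimming point, and vanishes beyond that point.

(3) As $\epsilon\to0$ or $\epsilon\to\frac12$, the three maximum variances behave as in Table 1. In particular $\bar V(m_0)<V_T$ for all $\epsilon$ sufficiently near either endpoint.

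TABLE 1: Leading term of $I_0\bar V-1$, with $C=(45\sqrt{2\pi})^{1/5}$.

| Estimate | $\epsilon\to0$ | $\epsilon\to\frac12$ |
|---|---|---|
| L-minimax, $m_*$ | $\frac{200}{231}\sqrt{2\pi}\,C\,\epsilon^{11/5}$ | $\frac16(1-2\epsilon)$ |
| Efficient at $F_0$, $m_0$ | $\frac{5437}{924}\sqrt{2\pi}\,C\,\epsilon^{11/5}$ | $\frac13(1-2\epsilon)$ |
| Best trimmed mean | $\frac{10}{21}C^2\epsilon^{7/5}$ | $\frac23(1-2\epsilon)$ |

The background is as follows. The bound $I_0^{-1}$ is attained in $\mathcal K_\epsilon(\Phi)$ by an M-estimate (Huber 1964) and by an R-estimate (Collins 1983). In gross-errors neighbourhoods of $\Phi$ the corresponding bound is attained by a trimmed mean (Jaeckel 1971). In $\mathcal K_\epsilon(\Phi)$, however, $(m_0,F_0)$ is not a saddlepoint. Sacks and Ylvisaker (1972) proved this for $\epsilon$ above about $0.07$, and Collins and Wiens (1989) for all $\epsilon$. Wiens (1990) treated general Kolmogorov and Lévy neighbourhoods. Mason (1983) solved a different minimax problem for weight functions, in which the variance is standardized by a measure of scale.

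Failure of the saddlepoint property does not prevent $m_0$ from being L-minimax. The work closest to ours is that of Wiens, Wu and Zhou (1998). They computed $\bar V(m^\beta)$, and verified numerically that $V_T<\bar V(m_0)$ for $\epsilon\in[0.029,0.481]$. They conjectured this inequality for all $\epsilon$, and left open whether the best trimmed mean is L-minimax. Result (1) removes both the restriction on $\epsilon$ and the numerical step from their conclusion that $m_0$ is not L-minimax, and it answers their question. Result (3) disproves their conjecture.

For practical purposes, Table 1 supports their recommendation of the trimmed mean, since its relative loss vanishes at both ends. For small $\epsilon$, though, that loss is of larger order than necessary. The explicit weights (4.5) attain the optimal order and constant.

Two observations guide the constructions.

(1) The worst distributions found by Wiens, Wu and Zhou for the trimmed mean have a gap at the median. It therefore pays to lower the weights there. This is done in Section 2.

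(2) Once the weights are lowered, the gap can move elsewhere. In Section 3 we choose weights which make all positions of the gap equally harmful, and use Wald's device of a least favourable prior on that position.

Section 4 establishes Table 1. We have no formula for $m_*$ at a fixed $\epsilon<\frac14$, and we do not locate the values of $\epsilon$ at which $\bar V(m_0)=V_T$.

## 2. CONSTRUCTION OF IMPROVED WEIGHTS

If $m$ is not almost everywhere zero on $(1-\delta,1)$, then $\bar V(m)=\infty$, because arbitrary increasing functions may be added to $Q$ there. From now on all weight functions vanish on that interval. We apply $h$, $V$ and $\bar V$ also to unnormalized $m$, and extend $h[m,\cdot]$ linearly to functions of locally bounded variation. By Fubini's theorem,
$$\langle g,h[m,Q]\rangle=\int m(t)\Big(\int_t^1g\Big)\,dQ(t). \tag{2.1}$$
Put $a=U(0)=\Phi^{-1}(\frac12+\epsilon)$. Convexity of $q$ gives $U-L\ge a$.

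LEMMA 2.1. *Let $Q$ be admissible, and suppose that $n\int_s^{s+1/n}m\to m(s)$ for $dQ$-almost every $s$. Then $V(m,Q)\le\bar V(m)$.*

*Proof.* Let $Q_n(t)=n\int_{t-1/n}^tQ$, so that $L(t-1/n)\le Q_n(t)\le U(t)$. By dominated convergence,
$$h[m,Q_n](t)=\int_{[0,t]}\Big(n\int_s^{(s+1/n)\wedge t}m\Big)dQ(s)\longrightarrow h[m,Q](t-).$$
Fix $\eta\in(0,1)$. We have $L=0$ on $[0,\delta]$ and $q>L$ on $[\delta,1-\delta]$. Hence, for large $n$, the function $(1-\eta)Q_n+\eta q$ lies between $L$ and $U$ on $[0,1-\delta]$. Its maximum with $L$ is regular and gives the same variance. Fatou's lemma yields $\|(1-\eta)h[m,Q]+\eta h[m,q]\|^2\le\bar V(m)$. Let $\eta\to0$. □

In particular the lemma applies if $Q$ is absolutely continuous except for one jump, at a Lebesgue point or a point of right continuity of $m$. We thus recover Theorem 2.1 of Wiens, Wu and Zhou (1998):
$$\bar V(m^\beta)=\beta^{-2}\int_0^1U(t\wedge\beta)^2\,dt. \tag{2.2}$$
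This is finite exactly when $\beta<1-\delta$.

THEOREM 2.2. *For each $\epsilon\in(0,\frac12)$ there is an L-minimax weight function $m_*$, unique up to a null set.*

*Proof.* For $s<1-\delta$, both $L$ and $L+a1_{[s,1)}$ are admissible. Lemma 2.1 and the triangle inequality give
$$a\,|m(s)|\sqrt\delta\le2\bar V(m)^{1/2}\quad\text{for almost every }s .$$
A minimizing sequence is therefore bounded in $L^\infty$. For regular $Q$, each map $m\mapsto h[m,Q](t)$ is weak\* continuous. By Fatou's lemma $\bar V$ is weak\* lower semicontinuous, and so the infimum is attained. It is positive by the last display.

Suppose that $m+\gamma$ and $m-\gamma$ are both L-minimax. The parallelogram law gives $V(m,Q)+V(\gamma,Q)\le V_*$ for every regular $Q$. Let $\zeta\in C^1[0,1]$. Integration by parts gives
$$\|h[\zeta\gamma,Q]\|\le C_1\|h[\gamma,Q]\|,\qquad C_1=\|\zeta\|_\infty+\|\zeta'\|_\infty .$$
By the triangle and Cauchy–Schwarz inequalities, $\bar V(m+\eta\zeta\gamma)\le V_*(1+C_1^2\eta^2)$ for all real $\eta$. By homogeneity, $\bar V(m+\eta\zeta\gamma)\ge V_*(1+\eta\int\zeta\gamma)^2$. Hence $\int\zeta\gamma=0$ for every $\zeta$, and $\gamma=0$ almost everywhere. □

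THEOREM 2.3. *Let $\epsilon\in(0,\frac12)$. Let $m\ge0$ be a weight function which is right-continuous near $0$, with*
$$m(0)>0,\qquad m(t)\le m(0)+o(t)\quad\text{as }t\downarrow0. \tag{2.3}$$
*Then $m$ is not L-minimax.*

*Proof.* We may assume that $v:=\bar V(m)<\infty$. Let $M=\sup m$. Choose $0<d<\min(\delta,1-\delta)$ so that, on $[0,d]$, $m$ is right-continuous and at least $m(0)/2$.

*Step 1: reduction to one gap.* For regular $Q$ put $c=\min\{Q(d),a\}$ and
$$Q^{(s)}=c1_{[s,1)}+(Q-c)^+,\qquad0\le s\le d .$$
Each $Q^{(s)}$ is admissible, since it equals $Q$ on $[d,1)$, and $L=0\le Q^{(s)}\le\max(c,Q)\le U$ on $[0,d]$. If $c>0$, then $Q$ is the average of the $Q^{(s)}$ under the probability measure $c^{-1}d\min(Q,c)(s)$. This measure is carried by $\{s:Q(s)\le c\}$. If $c=0$, then $Q^{(s)}=Q$. By convexity, an upper bound on the variance of any weight function need only be proved for those $Q^{(s)}$ with $Q(s)\le c$.

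Put $g=h[m,(Q-c)^+]$ and $R(s)=\int_s^1g$. Lemma 2.1 gives, for all $s\in[0,d]$,
$$V(m,Q^{(s)})=\|g\|^2+c\,w(s)\le v,\qquad w(s)=2m(s)R(s)+c\,m(s)^2(1-s). \tag{2.4}$$
The function $R$ is nonincreasing, with $0\le R\le\sqrt v$. Therefore
$$w(s)-w(0)\le2(\sqrt v+aM)\{m(s)-m(0)\}^+-c\,m(s)^2s. \tag{2.5}$$

*Step 2: gaps just off the median are not worst.* We claim that there is a $\tau\in(0,d)$ such that, for each $\tau'\in(0,\tau)$, some $\kappa>0$ satisfies
$$V(m,Q^{(s)})\le v-\kappa c^2\quad\text{for all regular }Q\text{ and all }s\in[\tau',\tau]. \tag{2.6}$$
If $m\le m(0)$ on $[0,d]$, this follows at once from (2.4) and (2.5). Otherwise choose $s_1\le d$ with $m(s_1)-m(0)=2b>0$, and take $\tau$ so small that $m\le m(0)+b$ on $[0,\tau]$. Choose $c_0\in(0,a)$ with
$$c_0(2M\sqrt v+aM^2)\le v/4,\qquad c_0M^2\le b\sqrt{v\delta}/2 .$$
Since $c\le a$, a bound of the form $v-\kappa$ or $v-\kappa c$ suffices for (2.6). There are three cases.

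(i) If $c\le c_0$ and $\|g\|^2\le v/2$, then $V(m,Q^{(s)})\le3v/4$.

(ii) Let $c\le c_0$ and $\|g\|^2>v/2$. As $c<a$, $g$ vanishes on $[0,d]$, and $R$ is constant there. The function $g$ is nondecreasing and constant on $[1-\delta,1)$, so $\sup g\le\sqrt{v/\delta}$. Thus $R(0)\ge\|g\|^2/\sup g\ge\sqrt{v\delta}/2$. For $s\le\tau$ we obtain
$$w(s_1)-w(s)\ge2bR(0)-c_0M^2\ge b\sqrt{v\delta}/2,$$
and we apply (2.4) at $s_1$.

(iii) Let $c>c_0$. After decreasing $\tau$, independently of $Q$, (2.3) and (2.5) give $w(s)-w(0)\le-c_0m(0)^2s/8$ for $s\le\tau$. We apply (2.4) at $0$.

This proves (2.6).

*Step 3: the perturbation.* For small enough $\tau'$ there is a continuous $\gamma\le1$ with
$$\gamma=-U(d)/a\ \text{ on }[0,\tau'],\qquad\gamma=0\ \text{ on }[\tau,1),\qquad\int\gamma>0 .$$
Take $\eta>0$ so small that $m+\eta\gamma\ge0$. Consider $Q^{(s)}$ with $Q(s)\le c$. We have
$$h[\gamma,Q^{(s)}]=c\gamma(s)1_{[s,1)}+h[\gamma,(Q-c)^+].$$
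The last term vanishes identically if $c<a$ or $s\ge\tau$. In all cases it vanishes on $[0,s]$, is at most $U(d)$, and is bounded in modulus by $\|\gamma\|_\infty U(d)$.

If $s\ge\tau$, it follows that $h[\gamma,Q^{(s)}]=0$. If $s\le\tau'$, it follows that $h[\gamma,Q^{(s)}]\le0$. In both cases $0\le h[m+\eta\gamma,Q^{(s)}]\le h[m,Q^{(s)}]$, so the variance is at most $v$.

If $\tau'\le s\le\tau$, then $|h[\gamma,Q^{(s)}]|\le C_2c$ for a constant $C_2$. By (2.6),
$$V(m+\eta\gamma,Q^{(s)})\le v-\kappa c^2+2\eta C_2c\sqrt v+\eta^2C_2^2c^2\le v+O(\eta^2),$$
uniformly in $Q$ and $s$. Hence the weight function $(m+\eta\gamma)/(1+\eta\int\gamma)$ has maximum variance at most $\{v+O(\eta^2)\}/(1+\eta\int\gamma)^2$. This is less than $v$ for small $\eta$. □

We next recall the form of $F_0$, due to Huber (1964) for $\epsilon\le\epsilon_0\approx0.0303$ and to Sacks and Ylvisaker (1972) for larger $\epsilon$. Its density $f_0$ and its score function $\psi_0=-f_0'/f_0$ are continuous. On $[0,A]$,
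$$f_0(x)=\phi(A)\frac{\cos^2\omega x}{\cos^2\omega A},\qquad\psi_0(x)=2\omega\tan\omega x,$$
where $0<\omega A<\pi/2$ and $F_0(A)=\Phi(A)-\epsilon$. For $\epsilon\le\epsilon_0$, $\psi_0(x)=x$ on an interval $[A,b_0]$, and $\psi_0$ is constant beyond $b_0$. For $\epsilon>\epsilon_0$, $\psi_0$ is constant beyond $b_0:=A$. With $Q_0$ the quantile function of $F_0$, we have $m_0=\psi_0'(Q_0)/I_0$.

COROLLARY 2.4. *For every $\epsilon\in(0,\frac12)$, neither $m_0$ nor any nonincreasing weight function is L-minimax. In particular $V_*<\min\{\bar V(m_0),V_T\}$.*

*Proof.* We have $m_0\ge0$, $m_0(0)>0$ and $m_0(t)=m_0(0)+O(t^2)$. The right-continuous version of a nonincreasing weight function is nonnegative and satisfies (2.3). Apply Theorem 2.3. □

Theorems 2.2 and 2.3 do not depend on normality. Let $G$ be symmetric with a positive continuous density, let $r\ge0$, and consider the symmetric $F$ in the Lévy neighbourhood $G(x-r)-\epsilon\le F(x)\le G(x+r)+\epsilon$. Both proofs apply unchanged, with $q,L,U$ formed from $G$ and $r$, and with $a=\inf(U-L)>0$.

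## 3. CONSTRUCTION OF $m_*$ FOR $\epsilon\ge\frac14$

In this section $\delta\ge\frac12$, so that $L=0$ on $[0,1-\delta]$. Note that $U'=1/\{2\phi(U)\}$ and $U''=UU'^2$. We shall need
$$(1-t)U(t)U'(t)>1,\qquad0\le t<1-\delta. \tag{3.1}$$
With $x=U(t)$, this says that $\delta+2\{1-\Phi(x)\}-2\phi(x)/x>0$. The left side increases with $x$, and at $x=a$ it equals $1-2\phi(a)/a$. This is positive because $a\ge\Phi^{-1}(\frac34)>\frac23>2\phi(\frac23)$. It follows from (3.1) that $(1-t)U'(t)$ is increasing.

For $\sigma\in(0,1-\delta)$, solve backwards from $\sigma$ the equation
$$\rho'=\frac{(1-t)U^2}{2\rho}-\frac{3U}2,\qquad\rho(\sigma)=(1-\sigma)U(\sigma). \tag{3.2}$$
At any zero of $\rho-(1-t)U$, the derivative of this difference is $-(1-t)U'<0$. Hence $\rho\ge(1-t)U$ to the left of $\sigma$, and the solution exists on all of $[0,\sigma]$. Define
$$m_\sigma(t)=1_{[0,\sigma]}(t)\exp\int_0^{t\wedge\sigma}\frac U{2\rho},\qquad\mu_\sigma=\int_0^\sigma m_\sigma,\qquad v_\sigma=(1-\sigma)U(\sigma)^2m_\sigma(\sigma)^2. \tag{3.3}$$
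On $[0,\sigma]$ we have $0<m_\sigma'/m_\sigma\le1/\{2(1-t)\}$, and therefore
$$1\le m_\sigma\le(1-\sigma)^{-1/2}<\sqrt2. \tag{3.4}$$

For $s\in[0,\sigma]$ define a quantile function with a gap at level $s$:
$$Q^s(t)=\begin{cases}0,&t<s,\\ U(t),&s\le t\le\sigma,\\ \max\Big\{L(t),\ U(\sigma)+(1-\sigma)U'(\sigma)\log\dfrac{1-\sigma}{1-t}\Big\},&t>\sigma .\end{cases}$$
It is admissible because $(1-t)U'$ increases. On $[0,\sigma]$, the case $s=0$ is the distribution $F_1$ of Wiens, Wu and Zhou, while the exponential tail is borrowed from $F_0$.

LEMMA 3.1. *Write $m=m_\sigma$ and $\tilde m=m-(1-t)m'$. For admissible $Q$, put $J(t)=\int_0^tQm'$. Then*
$$V(m,Q)\le v_\sigma-\int_0^\sigma(U-Q)(m^2Q-2\tilde mJ)\,dt, \tag{3.5}$$
*with equality if $Q(\sigma)=U(\sigma)$. The integrand is nonnegative, and $\bar V(m)=V(m,Q^s)=v_\sigma$ for every $s\in[0,\sigma]$.*

*Proof.* Put $R=m\rho$ and $b=m(\sigma)U(\sigma)$. By (3.2) and (3.3),
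$$R'=-\tilde mU,\qquad2m'R=m^2U,\qquad R(\sigma)=(1-\sigma)b .$$
Consequently $2R(\sigma)J(\sigma)=\int_0^\sigma(m^2UQ-2\tilde mUJ)$.

On $[0,\sigma]$ we have $h[m,Q]=mQ-J$. On $[\sigma,1)$, $h[m,Q]$ is a constant between $0$ and $b-J(\sigma)$, and equals the latter if $Q(\sigma)=U(\sigma)$. Also
$$\int_0^\sigma J^2+(1-\sigma)J(\sigma)^2=2\int_0^\sigma(1-t)m'QJ .$$
Thus
$$V(m,Q)\le\int_0^\sigma(mQ-J)^2+(1-\sigma)\{b-J(\sigma)\}^2=v_\sigma+\int_0^\sigma(m^2Q^2-2\tilde mQJ)-2R(\sigma)J(\sigma),$$
which is (3.5).

Since $Q$ is nondecreasing, $0\le J\le(m-1)Q$. Since $0<\tilde m\le m$, (3.4) gives
$$m^2Q-2\tilde mJ\ge m(2-m)Q\ge0 .$$
For $Q=Q^s$ the integrand in (3.5) vanishes identically. Lemma 2.1, applied with any $s<\sigma$, completes the proof. □

THEOREM 3.2. *Let $\frac14\le\epsilon<\frac12$. The function $W(\sigma)=v_\sigma/\mu_\sigma^2$ has a unique minimizer $\sigma_*$ in $(0,1-2\epsilon)$, and*
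$$m_*=m_{\sigma_*}/\mu_{\sigma_*},\qquad V_*=W(\sigma_*).$$
*Moreover, with $\sigma=\sigma_*$, there is a probability density $\pi$ on $[0,\sigma_*]$ such that*
$$V(m_*,Q)\le V_*=\int V(m_*,Q^s)\pi(s)\,ds\le\int V(m,Q^s)\pi(s)\,ds$$
*for every admissible $Q$ and every weight function $m$.*

*Proof.* For fixed $\sigma$ write $h_s=h[m_\sigma,Q^s]$ and $R_s(t)=\int_t^1h_s$. Consider the Volterra equation
$$U(t)R_t(t)p(t)+U'(t)K(t)=1,\qquad K(t)=\int_0^tR_s(t)p(s)\,ds,\qquad0\le t\le\sigma. \tag{3.6}$$
Its coefficients are continuous in $(\sigma,s,t)$, and $U(t)R_t(t)\ge a^2/2$. The Neumann series gives a unique solution $p=p_\sigma$, jointly continuous in $(\sigma,t)$. For small $\sigma$ we have $K=O(\sigma)$, so that $p_\sigma>0$.

Put $H(t)=\int_0^th_s(t)p(s)\,ds$, so that $K'=R_t(t)p-H$. Suppose that $p\ge0$ on $[0,\sigma]$. Since each $h_s$ is nondecreasing,
$$H\le K/(1-t),\qquad U'K\le1. \tag{3.7}$$
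By (3.6), $(UK)'=1-UH\ge1-2UK$. Hence $U(\sigma)K(\sigma)\ge(1-e^{-2\sigma})/2$, and
$$U'(\sigma)/U(\sigma)\le2/(1-e^{-2\sigma}).$$
This is impossible for $\sigma$ near $1-\delta$, where $U'/U=1/\{2U\phi(U)\}\to\infty$. There is therefore a smallest $\sigma\in(0,1-\delta)$ with $\min p_\sigma=0$. Fix this $\sigma$.

The function $y=1-U'K$ is continuously differentiable and has the sign of $p$. At a zero of $p$ we have $U'K=1$ and $K'=-H$. There, by (3.7) and (3.1),
$$y'=U'(H-U)\le U'\Big\{\frac1{(1-t)U'}-U\Big\}<0 .$$
As $y\ge0$, the zero can only be at $t=\sigma$. Thus $U'(\sigma)K(\sigma)=1$.

For $\sigma<t<1-\delta$ we have $R_s(t)=R_s(\sigma)(1-t)/(1-\sigma)$, and hence $R_s(t)\,dQ^s(t)=R_s(\sigma)U'(\sigma)\,dt$. By (2.1) and (3.6), every bounded $m$ vanishing on $(1-\delta,1)$ satisfies
$$\int_0^\sigma\langle h_s,h[m,Q^s]\rangle p(s)\,ds=\int_0^\sigma m\,\{UR_t(t)p+U'K\}\,dt+U'(\sigma)K(\sigma)\int_\sigma^{1-\delta}m=\int_0^1m .$$
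Taking $m=m_\sigma$ gives $\int p=\mu_\sigma/v_\sigma$. Put $\pi=p/\int p$. If $\int m=1$, the Cauchy–Schwarz inequality gives
$$\frac{v_\sigma}{\mu_\sigma}=\int\langle h_s,h[m,Q^s]\rangle\pi(s)\,ds\le\Big\{v_\sigma\int V(m,Q^s)\pi(s)\,ds\Big\}^{1/2}.$$
Almost every $s$ is a Lebesgue point of $m$, so Lemma 2.1 yields
$$\bar V(m)\ge\int V(m,Q^s)\pi(s)\,ds\ge W(\sigma).$$
By Lemma 3.1, $m_\sigma/\mu_\sigma$ attains this bound and is L-minimax. The same lemma shows that every $W(\sigma')$ is the maximum variance of a weight function, with support $[0,\sigma']$. Theorem 2.2 then shows that $\sigma$ is the only minimizer of $W$. □

As an illustration, not used in any proof, let $\epsilon=0.25$. A coarse numerical integration of (3.2) gives $W(0.4)\approx12.55$. Wiens, Wu and Zhou report $I_0^{-1}=12.24$, $V_T=13.16$ and $\bar V(m_0)\ge14.61$.

## 4. COMPARISON OF THE MAXIMUM VARIANCES

Put $\sigma_0=2F_0(A)-1$ and $\beta_0=2F_0(b_0)-1$, so that $Q_0=U$ on $[\sigma_0,\beta_0]$. The function $m_0$ increases on $[0,\sigma_0]$, equals $1/I_0$ on $(\sigma_0,\beta_0]$, and vanishes beyond $\beta_0$. We give it the larger one-sided value at its jumps. Let
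$$h_0=h[m_0,Q_0]=\frac{\psi_0(Q_0)}{I_0},\qquad R_0(t)=\int_t^1h_0=\frac{2f_0(Q_0(t))}{I_0}=\frac1{I_0Q_0'(t)} .$$
The product $m_0R_0$ is constant on $[0,\sigma_0]$. By (2.1), every weight function satisfies
$$V(m,Q_0)=I_0^{-1}+V(m-m_0,Q_0). \tag{4.1}$$
Combining this with (2.2) gives a sum of two nonnegative terms:
$$\bar V(m^\beta)-I_0^{-1}=V(m^\beta-m_0,Q_0)+\beta^{-2}\int_0^1\{U(t\wedge\beta)^2-Q_0(t\wedge\beta)^2\}\,dt. \tag{4.2}$$

For $m=m_0$, the equality case of the next lemma implies the result of Collins and Wiens (1989, Theorem 4) that $F_0$ minimizes the variance among distributions which agree with it outside $(-A,A)$.

LEMMA 4.1. *Let $m\ge0$ be continuously differentiable on $[0,\sigma_0]$ and equal to $m_0$ on $(\sigma_0,1)$, with $m(\sigma_0)\ge m_0(\sigma_0+)$. For admissible $Q$ put*
$$\Delta=(Q-Q_0)1_{[0,\sigma_0)},\qquad k(t)=m(t)\Delta(t)-\int_0^t\Delta m',\qquad R(t)=\int_t^1h[m,Q_0].$$
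*Then*
$$V(m,Q)\le V(m,Q_0)-2\int_0^{\sigma_0}\Delta\,(mR)'+\|k\|^2,$$
*with equality if $Q=U$ on $[\sigma_0,\beta_0]$.*

*Proof.* Let $D=Q-Q_0$, which is nonpositive on $[\sigma_0,\beta_0]$. On integrating by parts, $h[m,D]-k$ vanishes on $[0,\sigma_0)$. For $t\ge\sigma_0$ it equals
$$\{m(\sigma_0)-m_0(\sigma_0+)\}D(\sigma_0)+m_0(\sigma_0+)D(t\wedge\beta_0)\le0 .$$
Thus $0\le h[m,Q]\le h[m,Q_0]+k$, with equality on the right in the stated case. Finally, $\langle h[m,Q_0],k\rangle=-\int_0^{\sigma_0}\Delta(mR)'$ by Fubini's theorem. □

THEOREM 4.2. *As $\epsilon\to0$ and as $\epsilon\to\frac12$, the quantities $I_0V_*-1$, $I_0\bar V(m_0)-1$ and $I_0V_T-1$ are asymptotic to the entries of Table 1.*

*Proof for $\epsilon\to0$.* We write $z=t/\sigma_0$.

*Step 1: expansion of $F_0$.* Here $2\omega\tan\omega A=A$ determines $\omega$ from $A$. The quantity $\epsilon=\int_0^A(\phi-f_0)$ is then a continuous function of $A$. It is positive, since $\psi_0(x)<x$ on $(0,A)$ by convexity, and it tends to $\frac12$ as $A\to\infty$. Hence $A\to0$ as $\epsilon\to0$.

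We find $2\omega^2=1-A^2/6+O(A^4)$ and, on $[0,A]$,
$$\psi_0(x)=x-\frac{x(A^2-x^2)}6+O(A^5),\qquad\log\frac{f_0(x)}{\phi(x)}=-\frac{(A^2-x^2)^2}{24}+O(A^6).$$
Integration gives
$$\Phi(x)-F_0(x)=\frac{\phi(0)A^5}{45}B(x/A)+O(A^7),\qquad B(z)=\frac{15z-10z^3+3z^5}8 .$$
The function $B$ increases from $0$ to $1$ on $[0,1]$. It follows that
$$a\sim\sqrt{2\pi}\,\epsilon,\qquad A^5\sim45a,\qquad\sigma_0\sim\sqrt{2/\pi}\,A. \tag{4.3}$$
Uniformly on $[0,\sigma_0]$,
$$Q_0=Az+o(A),\quad Q_0-q=aB(z)+o(a),\quad U-q=a+o(a),\quad q-L\le a+o(a). \tag{4.4}$$
The last relation is an equality for $t\ge\delta$, and $\delta=o(\sigma_0)$.

The total mass condition reads $\phi(b_0)/b_0-\{1-\Phi(b_0)\}=\epsilon$, so that $b_0\to\infty$ and $\beta_0\to1$. Also
$$I_0-\beta_0=2\int_0^A(\psi_0'-1)f_0=2\int_0^A(\psi_0-x)\psi_0f_0=O(A^5).$$
On $[0,\sigma_0]$ we therefore have
$$m_0=1+o(1),\qquad m_0'=O(A),\qquad h_0=O(A),\qquad R_0=\sqrt{2/\pi}+o(1).$$
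Moreover $m_0(\sigma_0)-m_0(\sigma_0+)\sim A^2/3$. We record that
$$\int_0^1B=\frac{11}{16},\qquad\int_0^1B^2=\frac{131}{231},\qquad\int_0^1zB=\frac37 .$$

*Step 2: the efficient weights.* Apply Lemma 4.1 with $m=m_0$. The middle term vanishes. Since $\Delta=O(a)$ and $\int_0^t\Delta m_0'=O(aA^2)$, we have
$$\|k\|^2=\int\Delta^2+o(a^2\sigma_0),$$
uniformly in $Q$. By (4.4), $|\Delta|\le a(1+B)+o(a)$. Now let $Q=L$ on $[0,\sigma_0-\delta)$ and $Q=U$ on $[\sigma_0-\delta,\beta_0]$. This choice attains the bound on $|\Delta|$ outside a set of length $2\delta$, and Lemma 2.1 applies to it. Hence
$$\bar V(m_0)-I_0^{-1}\sim a^2\sigma_0\int_0^1(1+B)^2=\tfrac{5437}{1848}\,a^2\sigma_0 .$$

*Step 3: upper bound for $V_*$.* Let $\gamma$ vanish beyond $\sigma_0$, and put
$$m=m_0+\gamma,\qquad\gamma'=-\sqrt{\pi/2}\,(Q_0-q)\ \text{ on }[0,\sigma_0],\qquad\int_0^{\sigma_0}\gamma=0. \tag{4.5}$$
Then $\gamma=O(aA)$, so Lemma 4.1 applies for small $\epsilon$. Both $h[\gamma,Q_0]$ and $R-R_0$ are uniformly $O(aA^2)$. By (4.1), $V(m,Q_0)=I_0^{-1}+o(a^2\sigma_0)$. Since $(m_0R_0)'=0$,
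$$(mR)'=\gamma'R+O(aA^2)=-aB+o(a).$$
The estimate of $\|k\|^2$ in Step 2 remains valid. Therefore
$$V(m,Q)-I_0^{-1}\le\int_0^{\sigma_0}\{(\Delta+aB)^2-a^2B^2\}\,dt+o(a^2\sigma_0).$$
By (4.4), $|\Delta+aB|\le a+o(a)$, and so
$$V_*-I_0^{-1}\le\bar V(m)-I_0^{-1}\le a^2\sigma_0\Big\{\int_0^1(1-B^2)+o(1)\Big\}=\{\tfrac{100}{231}+o(1)\}a^2\sigma_0. \tag{4.6}$$

*Step 4: lower bound for $V_*$.* Fix a smooth $\chi$ with compact support in $(0,1)$ and $0\le\chi<1$. Let $Z$ be uniform on $[-1,1]$, and put $\xi(z)=1$ if $B(z)\ge Z$ and $\xi(z)=-1$ otherwise. Then
$$E\xi=B,\qquad\operatorname{Cov}\{\xi(z),\xi(y)\}=\{1+B(z)\}\{1-B(y)\}\quad(z\le y).$$
Let $Y=\chi(\xi-B)$, extended by zero, and let $\Delta(t)=aY(t/\sigma_0)$.

On the support of $\chi$, $|B+Y|$ is bounded away from $1$. The function $\Delta$ has at most one jump, which is upward, and elsewhere its slope is $O(a/\sigma_0)=o(1)$. By (4.4), $Q_0+\Delta$ is admissible for all $Z$ once $\epsilon$ is small. The position of the jump has a density, so Lemma 2.1 applies almost surely. Since $E\,h[m_*,\Delta]=0$,
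$$V_*\ge V(m_*,Q_0)+E\|h[m_*,\Delta]\|^2\ge I_0^{-1}+2E\langle h[m_*,\Delta],\Delta\rangle-E\|\Delta\|^2. \tag{4.7}$$

Put $S(z)=\int_z^1\chi(1-B)$. In the mean measure $E\{(\int_z^1Y)\,dY(z)\}$, the absolutely continuous part of $dY$ contributes the density $\chi'(1+B)S$. The jump has size $2\chi$ and position density $B'/2$, and contributes $\chi B'S$. By (2.1),
$$E\langle h[m_*,\Delta],\Delta\rangle=a^2\sigma_0\int_0^1m_*(\sigma_0z)e(z)\,dz,\qquad e=\{\chi(1+B)\}'S .$$
Here $e$ is smooth with compact support in $(0,1)$, and $\int e=\int\chi^2(1-B^2)=E\int Y^2$.

By (4.1) and (4.6), $g=h[m_*-m_0,Q_0]$ has norm $O(a\sigma_0^{1/2})$. Integration by parts gives
$$\int_0^1(m_*-m_0)(\sigma_0z)e(z)\,dz=-\frac1{\sigma_0}\int_0^{\sigma_0}g(t)\frac d{dt}\{2f_0(Q_0(t))e(t/\sigma_0)\}\,dt=O(a/\sigma_0)\to0 .$$
As $m_0=1+o(1)$ on $[0,\sigma_0]$, (4.7) becomes
$$V_*-I_0^{-1}\ge a^2\sigma_0\Big\{\int_0^1\chi^2(1-B^2)+o(1)\Big\}.$$
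Letting $\chi\uparrow1$ shows that (4.6) is sharp.

*Step 5: trimmed means.* With $x=Q_0(t)$,
$$h[m^\beta-m_0,Q_0](t)=\min\{x,Q_0(\beta)\}/\beta-\psi_0(x)/I_0. \tag{4.8}$$
Take $\beta=\beta_0$, and recall that $I_0-\beta_0=O(A^5)$. The two terms of (4.2) are asymptotic to
$$\frac{\sigma_0A^6}{36}\int_0^1z^2(1-z^2)^2\,dz\sim\tfrac2{21}aA\sigma_0\qquad\text{and}\qquad2aA\sigma_0\int_0^1z(1-B)\,dz=\tfrac17aA\sigma_0 .$$

For the optimal $\beta$, the function (4.8) must therefore have norm $O(A^{7/2})$. Since $h_0\to q$ pointwise, this forces $\beta\to1$. Restricting (4.8) to $[\frac14,\frac12]$ then gives $\beta^{-1}-I_0^{-1}=O(A^{7/2})$. Hence the interval $[0,\sigma_0]$ alone contributes to (4.2) the same two leading terms as before. Thus $V_T-I_0^{-1}\sim\frac5{21}aA\sigma_0$.

Finally, $I_0\to1$, and (4.3) gives $a^2\sigma_0\sim2\sqrt{2\pi}\,C\epsilon^{11/5}$ and $aA\sigma_0\sim2C^2\epsilon^{7/5}$.

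*Proof for $\epsilon\to\frac12$.* Now $\beta_0=\sigma_0<1-\delta\to0$ and $A\ge a\to\infty$. We have $\sigma_0\ge2A\phi(A)$ and $1-\sigma_0=2\phi(A)/\psi_0(A)$. Hence $2\omega A\tan\omega A=A\psi_0(A)=O(\sigma_0)$, so that $(\omega A)^2=O(\sigma_0)$. It follows that, on $[0,\sigma_0]$,
$$Q_0=Az\{1+O(\sigma_0)\},\qquad m_0=\sigma_0^{-1}+O(1).$$
Also $\sigma_0\sim2A\phi(A)$ and $I_0^{-1}\sim A^2/\sigma_0^2$. Further,
$$2\{1-\Phi(a)\}=1-\delta=\sigma_0+2\{1-\Phi(A)\}\sim\sigma_0 .$$
Taking logarithms gives $a\sim A$, and so $U\sim A$ uniformly on $[0,\sigma_0]$. It now suffices to show that the three excesses over $I_0^{-1}$ are asymptotic to $\frac16$, $\frac13$ and $\frac23$ times $A^2/\sigma_0$.

For $m_0$, Lemma 4.1 has $k=\Delta/\sigma_0+O(A)$. Thus
$$\|k\|^2=\frac{A^2}{\sigma_0}\Big\{\int_0^1\Big(\frac{Q(\sigma_0z)}A-z\Big)^2dz+o(1)\Big\}.$$
A nondecreasing function with values in $[0,1]$ is a mixture of steps $1_{[s,1]}$. By convexity the integral is at most $\max_s\{s^3+(1-s)^3\}/3=\frac13$. This value is approached by taking $Q=0$ before $s$ and $Q=U$ on $[s,\sigma_0]$, with $s\uparrow\sigma_0$.

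For the trimmed mean with $\beta=\sigma_0$, the first term of (4.2) is $O(A^2)$. The second is asymptotic to $(A^2/\sigma_0)\int_0^1(1-z^2)\,dz=\frac23A^2/\sigma_0$. Since $\bar V(m^\beta)\ge a^2/\beta^2$ and $\beta<1-\delta$, the optimal $\beta$ satisfies $\beta\sim\sigma_0$. The part of the second term coming from $[0,\beta\wedge\sigma_0]$ then gives the matching lower bound.

For $V_*$, apply (3.5) with $Q=Q_0$. By (3.4) we have $m_\sigma=1+O(\sigma_0)$ on $[0,\sigma]$, $\mu_\sigma\sim\sigma$ and $J=O(\sigma_0Q_0)$. When $\sigma=\sigma_0$ there is equality in (3.5), and (4.1) gives $V(m_\sigma/\mu_\sigma,Q_0)=I_0^{-1}+O(A^2)$. Hence
$$W(\sigma_0)-I_0^{-1}\sim\sigma_0^{-2}\int_0^{\sigma_0}(U-Q_0)Q_0\,dt\sim\frac{A^2}{6\sigma_0}.$$
Since $W(\sigma)\ge(1-\sigma)a^2/\sigma^2$ and $\sigma_*<1-\delta$, we have $\sigma_*\sim\sigma_0$. Now use (3.5) at $\sigma_*$, retain only the integral over $[0,\sigma_*\wedge\sigma_0]$, and note that $V(m_*,Q_0)\ge I_0^{-1}$. This gives the matching lower bound for $V_*=W(\sigma_*)$. □

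The upper bounds for $m_0$ in this proof hold for every admissible $Q$, regular or not. Thus, for $\epsilon$ sufficiently near $0$ or $\frac12$, no member of $\mathcal K_\epsilon(\Phi)$ gives $m_0$ a variance as large as $V_T$. The distributions conjectured by Wiens, Wu and Zhou do not exist for these $\epsilon$.

## REFERENCES

Collins, J.R. (1983). On the minimax property for R-estimators of location. *Ann. Statist.*, 11, 1190–1195.

Collins, J.R., and Wiens, D.P. (1989). Minimax properties of M-, R- and L-estimators of location in Lévy neighbourhoods. *Ann. Statist.*, 17, 327–336.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 73–101.

Jaeckel, L.A. (1971). Robust estimates of location: Symmetry and asymmetric contamination. *Ann. Math. Statist.*, 42, 1020–1034.

Mason, D.M. (1983). A minimax criterion for choosing weight functions for L-estimates of location. *Ann. Statist.*, 11, 317–325.

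Sacks, J., and Ylvisaker, D. (1972). A note on Huber's robust estimation of a location parameter. *Ann. Math. Statist.*, 43, 1068–1075.

Serfling, R.J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley, New York.

Wiens, D.P. (1990). Minimax-variance L- and R-estimators of location. *Canad. J. Statist.*, 18, 47–57.

Wiens, D.P., Wu, E.K.H., and Zhou, J. (1998). On the trimmed mean and minimax-variance L-estimation in Kolmogorov neighbourhoods. *Canad. J. Statist.*, 26, 231–238.
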